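# THE PRICE OF UNSUPERVISED CLUSTERING IN FIXED-DESIGN LIPSCHITZ REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression with unsupervised clustering forms its partitions before looking at the response. We determine how much accuracy this can cost. The setting is fixed-design regression with Gaussian errors of known variance, a Lipschitz regression function, and squared error at the design points. The $n$ points in $\mathbb R^p$ are arbitrary, no true clusters are assumed, and the benchmark is the minimax risk over all estimators for the same design. Put $N=1+\min(\log n,\,p\log p)$. We construct a randomized unsupervised clustering whose cluster means, with the number of clusters chosen by AIC, have maximum risk within a factor $O(N)$ of the benchmark. For every $n$ and $p$, there are a design and a noise level at which a factor of order $N$ is unavoidable. This remains so with linear fits in the clusters, even if the response is used to choose among $e^{\sqrt n}$ candidate models. K-means, solved exactly or to within a constant factor, is not optimal: its worst-case factor lies between $\{N/\log(1+N)\}^2$ and $N^2$, up to constants. For the new clustering, BIC followed by merging based on out-of-cluster prediction retains a factor $O(\log n)$.

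*Key words and phrases:* AIC, K-means, minimax risk, out-of-cluster prediction, random partition, regression with unsupervised clustering.

## 1. Introduction

This paper concerns the accuracy of a common two-stage analysis. Subjects are grouped by their explanatory variables, and the response is then modeled within each group. The analysis is used in disease subtyping and credit scoring, where groups that can be described without the outcome are easy to interpret (Choi et al., 2023; Teng et al., 2024). Its weakness is that the first stage does not know what the second is trying to predict.

Recent work has concentrated on the number of clusters. Katahira (2023) estimated the prediction error of cluster means. Ueki (to appear) related that criterion to the Akaike information criterion (AIC; Akaike, 1973) and introduced out-of-cluster prediction to exclude redundant models. With this exclusion step, AIC selects consistently, as the Bayesian information criterion (BIC; Schwarz, 1978) does, provided that the dimension is fixed and a true partition is among the candidates. Ueki also compared the two-stage approach by simulation with mixtures of experts, which use the response to form their groups. Two questions remain. When no true partition is available, how much can be lost by clustering without the response? And is K-means the right way to cluster?

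Nonparametric theory gives partial answers. Regression on data-dependent partitions is consistent under general conditions (Nobel, 1996), and tree and nearest-neighbor estimators adapt to intrinsic dimension (Kpotufe, 2011; Kpotufe and Dasgupta, 2012). Approximation orders for general measures are studied by Kesseböhmer and Wiegmann (2023). These results concern consistency and exponents, and do not determine the loss at a given design in high dimension. The closest work is that of Javanmard and Zhang (2012), who showed that the best orthogonal projection is within a factor $O(\log m)$ of minimax over a symmetric polytope with $m$ constraints. This gives $O(\log n)$ for Lipschitz functions on any design. Juditsky and Nemirovski (2018) obtained logarithmic guarantees for efficiently computable linear estimators. Neither construction yields clusters.

We answer both questions for Lipschitz regression with a fixed design and Gaussian errors of known variance. The worst-case ratio of the risk of the best two-stage estimator to the minimax risk has exact order
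$$N=1+\min(\log n,\ p\log p).$$
Thus the $O(\log n)$ guarantee for arbitrary projections is already achieved by cluster means, and it can be replaced by a bound that does not depend on $n$. The optimal order is attained by K-means in a least favorable feature space, which is determined by the explanatory variables alone. Ordinary K-means has worst-case ratio $N^{2-o(1)}$ as $N\to\infty$.

## 2. Methods

### 2.1 Two-stage regression and its price

Let $X=(x_1,\dots,x_n)$ be fixed points in $\mathbb R^p$, with repetitions allowed. We observe
$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent standard normal variables and $\sigma>0$ is known. Let $\mathcal F_L$, $L>0$, be the class of $L$-Lipschitz functions for the Euclidean norm. We identify $f$ with $(f(x_i))_i\in\mathbb R^n$. A function that is $L$-Lipschitz on the design extends to a member of $\mathcal F_L$, so jumps between separated groups are allowed. The benchmark is
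$$R^*=R^*(X,L,\sigma)=\inf_{\widehat f}\sup_{f\in\mathcal F_L}E\|\widehat f-f\|^2 .$$
The infimum is over all estimators, including mixtures of experts and other supervised learners. The *price* of an estimator is
$$\mathcal P(\widehat f)=\sup_{f\in\mathcal F_L}E\|\widehat f-f\|^2\big/R^*,$$
where the expectation includes any randomization. Always $\mathcal P(\widehat f)\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Regression model:** Let $\mathfrak C=\{\mathcal C_1,\dots,\mathcal C_K\}$ be a partition of $\{1,\dots,n\}$ into nonempty clusters. A *cluster model* is a subspace $V=V_1\oplus\dots\oplus V_K$ of $\mathbb R^n$, where $V_k$ contains the constants on $\mathcal C_k$ and consists of affine functions of $x$ restricted to $\mathcal C_k$. The extreme cases are the constant model and the full linear model. We write $\Pi_V$ for the projection on $V$, and $\Pi_{\mathfrak C}$ for the projection on the constant model.

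**Two-stage estimator:** A list of at most $e^{\sqrt n}$ cluster models is formed without the response. The list may be random and may depend on $X$, $L$ and $\sigma$. One model $\widehat V$ is then chosen by any rule, which may use $y$. The estimator is $\Pi_{\widehat V}y$.

### 2.2 Choice of the clusters and of their number

For vectors $\Phi=(\Phi_1,\dots,\Phi_n)$ in a Euclidean space, the within-cluster sum of squares is
$$W(\mathfrak C;\Phi)=\sum_{k}\frac1{2|\mathcal C_k|}\sum_{i,j\in\mathcal C_k}\|\Phi_i-\Phi_j\|^2. \tag{2.1}$$
Let $W_K(\Phi)$ be its minimum over partitions with $K$ clusters. This is nonincreasing in $K$. For a function $f$, $W(\mathfrak C;f)=\|f-\Pi_{\mathfrak C}f\|^2$ is the squared bias of the cluster means.

**K-means:** A partition with $K$ clusters is an *$\alpha$-approximate K-means partition* if $W(\mathfrak C;X)\le\alpha W_K(X)$. A constant $\alpha$ can be achieved by local search (Kanungo et al., 2004).

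**Least favorable clustering:** Let $Q_K$ be a distribution on partitions with $K$ clusters that attains
$$B_K=\min_Q\max_{f\in\mathcal F_1}E_{\mathfrak C\sim Q}W(\mathfrak C;f).$$
A *least favorable clustering* is a draw from $Q_K$. It depends on $X$, but not on $y$, $L$ or $\sigma$.

The squared bias is convex in $f$ and is unchanged by adding a constant. The maximum may therefore be restricted to the vertices $f_1,f_2,\dots$ of the polytope $\{f\in\mathcal F_1:f(x_1)=0\}\subset\mathbb R^n$. For a probability vector $\pi$ on these vertices, put $\Phi^\pi_i=(\sqrt{\pi_s}f_s(x_i))_s$. The minimax theorem for finite games gives
$$B_K=\max_\pi W_K(\Phi^\pi). \tag{2.2}$$
In particular, $Q_K$ is supported on K-means partitions of the features $\Phi^\pi$ of a least favorable prior $\pi$.

**AIC and BIC:** Given partitions $\mathfrak C^{(K)}$ with $K=1,\dots,n$ clusters, choose $\widehat K$ to minimize
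$$\|y-\Pi_{\mathfrak C^{(K)}}y\|^2+a\sigma^2K,$$
and report the cluster means. AIC has $a=2$ and BIC has $a=\log n$.

### 2.3 Use of out-of-cluster prediction

Ueki (to appear) compares the penalized in-cluster fit on $\mathcal C_k$ with the prediction from another cluster $\mathcal C_l$. For constant models with known variance, the out-of-cluster prediction wins when
$$|\mathcal C_k|(\bar y_k-\bar y_l)^2<\sigma^2\log|\mathcal C_k|, \tag{2.3}$$
where $\bar y_k$ is the mean response in $\mathcal C_k$.

**Exclusion procedures:** Ueki's AICex1 discards a partition if (2.3) holds for some ordered pair. AICex2 discards it if (2.3) holds in both orders for some pair. AIC is applied to the remaining partitions with $K\le K_{\max}$.

**Merging procedure:** We start instead from the partition selected by BIC. As long as some pair satisfies (2.3), we merge that pair and recompute its mean. The final partition passes both exclusion rules.

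### 2.4 Theoretical study

Table 1 summarizes the bounds. The upper bounds place no condition on the design. Proofs are in the Appendix.

**Table 1:** Worst-case price over designs, Lipschitz constants and noise levels.

| Estimator | Lower bound | Upper bound |
|---|---|---|
| Any two-stage estimator | $cN$ | |
| Least favorable clustering with AIC | $cN$ | $CN$ |
| $\alpha$-approximate K-means with AIC | $c_\alpha\{N/\log(1+N)\}^2$ | $C\alpha N^2$ |
| Least favorable clustering with BIC and merging, $n\ge8$ | | $C\log n$ |

**The optimal price:** The first two theorems determine its order for all $n$ and $p$.

**Theorem 1.** *Let $\mathfrak C^{(1)},\dots,\mathfrak C^{(n)}$ be least favorable clusterings. For every $X$, $L$ and $\sigma$, the AIC estimator has price at most $CN$. If $n\ge8$, the BIC estimator has price at most $C\log n$.*

**Theorem 2.** *For every $n$ and $p$, there are a design of $n$ points in $\mathbb R^p$ and a noise level $\sigma$ such that, with $L=1$, every two-stage estimator has price at least $cN$.*

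In fixed dimension, therefore, ignoring the response costs at most a constant factor, however irregular the design. In any dimension it costs at most $O(\log n)$. When $p\log p\ge\log n$, AIC and BIC both attain the optimal order.

**K-means:** The usual clustering has a dimension-free guarantee, but its worst-case price is nearly the square of the optimal one.

**Theorem 3.** *Let $\alpha\ge1$.*

*(a) For every $X$, $L$ and $\sigma$, AIC applied to $\alpha$-approximate K-means partitions $\mathfrak C^{(1)},\dots,\mathfrak C^{(n)}$, formed without the response, has price at most $C\alpha N^2$.*

*(b) There is $c_\alpha>0$, depending only on $\alpha$, with the following property. For every $n$ and $p$, there are a design and a noise level such that, with $L=1$, every rule that chooses among the constant and full linear models of any such sequence has price at least $c_\alpha\{N/\log(1+N)\}^2$.*

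Part (b) includes exact K-means. The loss is caused by the objective and cannot be removed by better optimization or a better choice of $K$.

**Exclusion and merging:** The two uses of (2.3) behave differently in risk.

**Theorem 4.** *(a) If $n\ge8$, the merging procedure applied to least favorable clusterings has price at most $C\log n$ for every $X$, $L$ and $\sigma$.*

*(b) Fix $K_{\max}\ge3$, and let $p=L=\sigma=1$. For all large $n$ divisible by three, there is a design on which AICex1 and AICex2, with exact K-means and constant models, have price at least $cn$.*

In the example for (b), two clusters that are not adjacent have the same mean. This is outside the assumptions of Ueki's consistency theorem and does not contradict it.

**Remark 1.** The upper bounds in Theorems 1 and 3 persist if the full linear models are added to the candidates and penalized by their dimensions; see (A.3). They also extend to Hölder classes of exponent $s<1$, with $1+\log n$ in place of $N$. One clusters the design in the metric $\|x_i-x_j\|^s$, which is Euclidean by Schoenberg (1938).

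**Remark 2.** The game (2.2) need not be solved exactly. Section A.7 replaces it by semidefinite programs and approximate K-means runs. Their number is polynomial in $n$, $p$ and the ratio of the largest to the smallest nonzero distance in the design.

## 3. Discussion

The results justify regression with unsupervised clustering without assuming that subgroups exist. They also explain the weakness of K-means. Its objective is the total variance of a cluster, whereas the squared bias is the variance of a single function. In high dimension these can differ greatly, so K-means may divide directions along which no Lipschitz function varies much and leave well-separated groups together. The least favorable features measure the variation that a regression function can actually have.

The price compares maximum risks over a Lipschitz class. For a particular function with more structure, a supervised method may gain much more than a factor $N$. The loss is evaluated at the design points, and we make no claim about recovering a true number of clusters. The absolute constants in the proofs are very large, so the theorems describe orders of growth and are not numerical guarantees.

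A gap of order $\log^2(1+N)$ remains in Theorem 3. Unknown variance, smoother classes, and logistic and Cox regression are not treated here.

## Appendix

Rescaling the design reduces all proofs to $L=1$. We often use the inequality $p\le1+p\log p$.

For the upper bounds, we show that features which are hard to cluster produce a large hypercube of Lipschitz functions, and hence a large minimax risk. Building such functions from random signs on well-separated sets is a standard device in metric embedding (Rao, 1999). The main step is Lemma 3, which obtains separation of order $r/\sqrt N$ in the design for sets of diameter $r$ in the features.

### A.1 Admissible features

Call $\Phi$ *admissible* if $\|\Phi_i-\Phi_j\|\le\|x_i-x_j\|$ for all $i,j$ and the following holds. For every $t\in\{2^m:m\in\mathbb Z\}$, there are vectors $\Phi_i^t$ and linear maps $T_i^t$ on $\mathbb R^p$ with
$$\|\Phi^t_i-\Phi_i\|\le t,\qquad \|T_i^t\|_F\le1,\qquad \|\Phi_j^t-\Phi_i^t-T_i^t(x_j-x_i)\|\le\frac{\|x_j-x_i\|^2}{2t}. \tag{A.1}$$
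Here $\|\cdot\|_F$ is the Frobenius norm. We write $d(i,j)=\|\Phi_i-\Phi_j\|$.

**Lemma 1.** *For finitely many $f_s\in\mathcal F_1$ and a probability vector $\pi$, the features $\Phi_i=(\sqrt{\pi_s}f_s(x_i))_s$ are admissible.*

*Proof.* Truncation makes $f_s$ bounded without changing it on the design. Apply the regularization of Lasry and Lions (1986):
$$g_s(x)=\sup_z\inf_u\Big\{f_s(u)+\frac{\|z-u\|^2}{4t}-\frac{\|x-z\|^2}{2t}\Big\}.$$
By their theorem, $g_s$ is differentiable and its gradient is $(1/t)$-Lipschitz. Both operations preserve the Lipschitz constant one. The infimum lowers the function by at most $t$, and the supremum raises it by at most $t/2$. Take $\Phi_i^t=(\sqrt{\pi_s}g_s(x_i))_s$, and let $T_i^t$ have rows $\sqrt{\pi_s}\nabla g_s(x_i)^T$. Taylor's formula gives (A.1). ∎

### A.2 Separated sets

The next lemma uses the correlated sampling of Kleinberg and Tardos (2002). The bound on $\int\max_z\varphi_z$ in its proof is a weak form of the Wills functional inequality (Vitale, 1996).

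**Lemma 2.** *Finitely many Euclidean vectors $v_z$ can be given random labels with the following properties.*

*(i) The labels of $z$ and $z'$ agree with probability at most $\exp(-\|v_z-v_{z'}\|^2/8)$.*

*(ii) For any set $S$ containing $z$, put $\beta=\max_{z'\in S}\|v_{z'}-v_z\|$ and $w=E\max_{z'\in S}\langle g,v_{z'}-v_z\rangle$, where $g$ is standard normal. All labels in $S$ agree with probability at least $\exp(-2w-\beta^2)$.*

*Proof.* Let $\varphi_z$ be the normal density with mean $v_z$ and identity covariance. Draw independent uniform points from the region under the graph of $\max_z\varphi_z$. Label $z$ by the index of the first point under the graph of $\varphi_z$. The labels in $S$ agree with probability
$$\int\min_{z'\in S}\varphi_{z'}\Big/\int\max_{z'\in S}\varphi_{z'}.$$
For a pair, this is at most $\int(\varphi_z\varphi_{z'})^{1/2}$, which proves (i).

For (ii), the ratio $\varphi_{z'}/\varphi_z$ at $v_z+g$ equals $\exp(\langle g,v_{z'}-v_z\rangle-\|v_{z'}-v_z\|^2/2)$. By Jensen's inequality and symmetry, the numerator is at least $\exp(-w-\beta^2/2)$. The maximum of the inner products is a $\beta$-Lipschitz function of $g$. Gaussian concentration therefore bounds the denominator by $\exp(w+\beta^2/2)$. ∎

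**Lemma 3.** *Let $\Phi$ be admissible, let $r$ be an integer power of two, and put $\rho=r/(80\sqrt N)$. Every $I\subset\{1,\dots,n\}$ contains disjoint sets, of total size at least $e^{-36}|I|$, such that each has $d$-diameter at most $r$, and $\|x_i-x_j\|>\rho$ whenever $i$ and $j$ lie in different sets.*

*Proof.* Choose a maximal $\mathcal N\subset I$ whose design points are more than $\rho$ apart. For $i\in I$, choose $\nu(i)\in\mathcal N$ with $\|x_i-x_{\nu(i)}\|\le\rho$. By comparing volumes, a ball of radius $u\rho$ contains at most $(2u+1)^p$ points of $\mathcal N$. Put $t=r/8$, and apply Lemma 2 to
$$v_z=\rho^{-1}\big(\Phi_z^t,\ x_z/\sqrt p\big),\qquad z\in\mathcal N.$$

Fix $z$, and let $S_z=\{z'\in\mathcal N:\|x_{z'}-x_z\|\le3\rho\}$. Then $|S_z|\le\min(n,7^p)\le e^{2N}$. For $z'\in S_z$ and $h=(x_{z'}-x_z)/\rho$, (A.1) gives
$$v_{z'}-v_z=(T_z^th+e_{z'},\ h/\sqrt p),\qquad\|h\|\le3,\qquad\|e_{z'}\|\le36\rho/r=0.45/\sqrt N.$$
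Hence $\beta^2\le3.45^2+9\le21$. The two linear maps have Frobenius norm at most one, so each contributes at most $3$ to $w$. The remainders contribute at most $(0.45/\sqrt N)\sqrt{2\log|S_z|}\le0.9$. Thus $w\le7$, and the labels in $S_z$ agree with probability at least $e^{-35}$.

Call $z'$ *far* from $z$ if $d(z,z')>r/2$. In that case $\|\Phi_z^t-\Phi_{z'}^t\|>r/4$. By Lemma 2(i), some far point shares the label of $z$ with probability at most
$$e^{-50N}\sum_{z'\in\mathcal N}\exp\Big(-\frac{\|x_z-x_{z'}\|^2}{8p\rho^2}\Big).$$
The sum is at most $n$. Splitting it into shells of width $p\rho$ also bounds it by
$$\sum_{k\ge1}(3kp)^pe^{-(k-1)^2p/8}\le(3p)^p\Big(\sum_{k\ge1}ke^{-(k-1)^2/8}\Big)^p\le(21p)^p.$$
The sum is thus at most $e^{5N}$, and the probability is at most $e^{-45}$.

Call $z$ *good* if the labels in $S_z$ agree and no far point shares them. This has probability at least $e^{-36}$. Fix a labeling for which $\nu(i)$ is good for at least $e^{-36}|I|$ indices $i$, and group these indices by the label of $\nu(i)$. Within a group, $d(i,j)\le r/2+2\rho\le r$. If two retained indices have $\|x_i-x_j\|\le\rho$, then $\nu(j)\in S_{\nu(i)}$, so they are in the same group. ∎

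### A.3 Proofs of Theorems 1 and 3(a)

**Lemma 4.** *There is $K^*\in\{1,\dots,n\}$ such that*
$$\sigma^2K^*\le CR^*\qquad\text{and}\qquad W_{K^*}(\Phi)\le CNR^*\quad\text{for every admissible }\Phi. \tag{A.2}$$

*Proof.* Fix an admissible $\Phi$. Let $B(i,r)$ be the closed $d$-ball, and define
$$r_i=\min\{r>0:r^2|B(i,r)|\ge N\sigma^2\},\qquad S=\sum_ir_i^2.$$
Since $B(j,r_i+d(i,j))\supset B(i,r_i)$, we have $|r_i-r_j|\le d(i,j)$.

*Step 1: a partition controlled by $S$.* We follow the facility location argument of Mettu and Plaxton (2003) and Bădoiu et al. (2005). Process the indices in nondecreasing order of $r_i$. Make $i$ a center unless an earlier center lies within $d$-distance $2r_i$, and otherwise assign it to such a center. The resulting partition has $W(\mathfrak C;\Phi)\le4S$.

The balls $B(i,r_i)$ around the centers are disjoint. Moreover, each $j$ in such a ball has $r_j>r_i/2$. Otherwise the center assigned to $j$ would precede $i$ and lie within $r_i+2r_j\le2r_i$ of it. The number $K$ of centers therefore satisfies
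$$N\sigma^2K\le\sum_{\text{centers }i}r_i^2|B(i,r_i)|\le4S.$$

*Step 2: $S\le CNR^*$.* Let $I_m=\{i:2^{m+1}<r_i\le2^{m+2}\}$. Retain the even or the odd $m$, whichever carry at least half of $S$. Apply Lemma 3 to each retained $I_m$, with $r=2^m$ and $\rho_m=2^m/(80\sqrt N)$. For each resulting nonempty set $A\subset I_m$, put
$$g_A(x)=\Big(\rho_m/2-\min_{i\in A}\|x-x_i\|\Big)_+.$$

If $i\in I_m$ and $j\in I_{m'}$ with $m'\le m-2$, then $\|x_i-x_j\|\ge r_i-r_j>2^m$. Thus any two of the sets, at levels $m$ and $m'$, are more than $(\rho_m+\rho_{m'})/2$ apart in the design. The triangle inequality gives
$$g_A(x)+g_{A'}(x')\le\|x-x'\|$$
whenever $A\ne A'$ and both terms are positive. It follows that the $g_A$ are orthogonal and that every sum $\sum_A\pm g_A$ belongs to $\mathcal F_1$.

Let $i\in A\subset I_m$. Every $j$ with $g_A(x_j)>0$ lies in $B(i,2^{m+1})$. Since $2^{m+1}<r_i$, this ball has fewer than $N\sigma^2/4^{m+1}$ elements. Therefore
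$$|A|\rho_m^2/4\le\|g_A\|^2\le\sigma^2,$$
and summing the lower bounds gives $\sum_A\|g_A\|^2\ge cS/N$.

Give the $g_A$ independent uniform signs. As $\|g_A\|\le\sigma$, any guess of a sign errs with probability at least $P(\varepsilon_1>1)$. An estimate whose coefficient on $g_A$ has the wrong sign incurs loss at least $\|g_A\|^2$ in that direction. The Bayes risk, and hence $R^*$, is at least $cS/N$.

By the two steps, $\Phi$ has a partition with at most $CR^*/\sigma^2$ clusters and cost at most $CNR^*$. Take $K^*=\min(n,\lfloor CR^*/\sigma^2\rfloor)$, which does not depend on $\Phi$. ∎

We use Theorem 2 of Birgé and Massart (2001) in the following form. Suppose that fixed subspaces $V\ne\{0\}$ satisfy $\sum_Ve^{-\dim V/50}\le100$, and that $\widehat V$ minimizes $\|y-\Pi_Vy\|^2+a\sigma^2\dim V$ with $a\ge2$. Then
$$E\|\Pi_{\widehat V}y-f\|^2\le C\min_V\{\|f-\Pi_Vf\|^2+a\sigma^2\dim V\}. \tag{A.3}$$
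Their penalty condition holds with weights $1/50$, because $(1+\sqrt{2/50})^2<2$. The summability condition holds for at most two models per $K$, since a model with $K$ clusters has dimension at least $K$.

*Proof of Theorem 1.* By (2.2) and Lemmas 1 and 4, $B_{K^*}\le CNR^*$. Apply (A.3) conditionally on the partitions, bound the minimum by the term for $K^*$, and average. The maximum risk is at most $C(N+a)R^*$. Take $a=2$ or $a=\log n$. ∎

*Proof of Theorem 3(a).* There are $q\le C\min(p,1+\log n)\le CN$ and points $u_i\in\mathbb R^q$ with
$$\|x_i-x_j\|/2\le\|u_i-u_j\|\le\|x_i-x_j\|.$$
One may take either $u_i=x_i$ or the embedding of Johnson and Lindenstrauss (1984). Each coordinate of $u$ is 1-Lipschitz on the design, so $\Phi_i=u_i/\sqrt q$ is admissible by Lemma 1. For $f\in\mathcal F_1$, (2.1) and (A.2) give
$$W(\mathfrak C^{(K^*)};f)\le W(\mathfrak C^{(K^*)};X)\le\alpha W_{K^*}(X)\le4\alpha qW_{K^*}(\Phi)\le C\alpha N^2R^*.$$
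Now apply (A.3). ∎

### A.4 Proof of Theorem 2

We first record two facts. For a model $V$ with $K$ clusters,
$$\|\Pi_Vy-f\|^2=\|f-\Pi_Vf\|^2+\sigma^2\|\Pi_V\varepsilon\|^2,\qquad P(\|\Pi_V\varepsilon\|^2\le K/2)\le e^{-K/16}. \tag{A.4}$$
Next, let $h\ge0$ be a convex 1-Lipschitz function of independent random vectors, each supported in a set of diameter at most $\beta$. Talagrand's (1995) convex distance inequality gives $P(|h-\operatorname{med}h|\ge t)\le4e^{-t^2/(4\beta^2)}$. Integration yields $\operatorname{med}h\ge(Eh^2)^{1/2}-4\beta$. Consequently,
$$Eh^2\ge M\ge256\beta^2\quad\Longrightarrow\quad P(h^2\le M/4)\le4e^{-M/(64\beta^2)}. \tag{A.5}$$

Since every price is at least one, we may assume that $N$ exceeds a large absolute constant. Put
$$k=\lfloor\sqrt{N/200}\rfloor,\qquad D=k^2,\qquad q=\lceil40D/\log D\rceil.$$
Then $D\le\min(\log n,p\log p)/100$, and so $q\le p$. We construct the design in $\mathbb R^q\subset\mathbb R^p$.

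*Step 1: low-dimensional faces of a cube.* Let
$$\nu=(1-1/k)(\delta_0+\delta_1)/2+(1/k)\,\mathrm{Unif}(0,1),$$
and let $\zeta$ have law $\nu^{\otimes D}$. Call a coordinate *interior* if it lies in $(0,1)$. The number $s(\zeta)$ of interior coordinates is binomial with mean $k$. Obtain $\zeta^\circ$ by rounding each interior coordinate to the nearest point of $\{(2j-1)/(4k):1\le j\le2k\}$.

Let $Z$ be the set of possible values of $\zeta^\circ$ with at most $2k$ interior coordinates. Then $P(\zeta^\circ\in Z)\ge1/2$ and $|Z|\le2^D(2kD+1)^{2k}\le3^D$. Repeat each $z\in Z$ exactly $(k^2-k)^{2k-s(z)}$ times. This gives $n_0\le4^D$ points. Their empirical distribution is the law of $\zeta^\circ$ conditional on $Z$, and is therefore at most twice the law of $\zeta^\circ$.

*Step 2: reduction to dimension $q$.* There is a $q\times D$ matrix $A$ such that
$$\|Av\|\le2\|v\|\quad\text{for all $v$ with at most $2k$ nonzero entries}, \tag{A.6}$$
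$$\|A(z-z')\|\ge\tfrac12\min(\|z-z'\|,\sqrt k)\quad\text{for all }z,z'\in Z. \tag{A.7}$$
To see this, take independent normal entries with mean zero and variance $1/q$. The standard Gaussian bound on the largest singular value shows that (A.6) fails with probability at most $D^{2k}e^{-q/8}=o(1)$. For fixed $v\ne0$ and $\theta<1$, the chi-squared lower tail gives
$$P(\|Av\|\le\theta\|v\|)\le(\theta\sqrt e)^q.$$

A difference $v=z-z'$ of norm at most $D^{1/3}$ has at most $4k+D^{2/3}$ nonzero entries, each a multiple of $1/(4k)$ in $[-1,1]$. There are $e^{o(q)}$ such vectors, so a union bound with $\theta=1/2$ handles them. For the other differences, take $\theta=D^{-1/12}$, so that $\theta\|v\|\ge\sqrt k$. Their total failure probability is at most $9^De^{q/2}e^{-10D/3}=o(1)$.

Call the $n_0$ points $Az$ a *block*. The design consists of $J=\lfloor n/n_0\rfloor\ge n^{0.9}$ translated blocks, with any remaining points at one further location. Place these pieces at mutual distance at least $\sqrt k$, and set $\sigma^2=n_0e^{-D/20}/k$.

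*Step 3: the minimax risk is small.* In $L^2(\nu)$, let $U_0\subset U_1\subset U_2$ be the constants, the affine functions, and the continuous piecewise affine functions with knots $j/k$. For continuously differentiable $g$, put $\mathcal E(g)=k^{-1}\int_0^1(g')^2$. Approximate $g$ by $g(0)$ and by its interpolants in $U_1$ and $U_2$. The interpolants are exact at both atoms of $\nu$, so
$$\operatorname{dist}^2(g,U_0)\le k\mathcal E(g),\qquad\operatorname{dist}^2(g,U_1)\le\mathcal E(g),\qquad\operatorname{dist}^2(g,U_2)\le k^{-2}\mathcal E(g).$$
Let $P_0,\dots,P_3$ be the projections on $U_0$, $U_1\ominus U_0$, $U_2\ominus U_1$ and $U_2^\perp$. With $(w_0,\dots,w_3)=(0,1/k,1,k^2)$, we obtain
$$\sum_aw_a\|P_ag\|^2\le3\mathcal E(g).$$

Let $f\in\mathcal F_1$. By uniform approximation we may take it to be smooth. Put $F(z)=f(Az)$. By (A.6), any $s$ columns of $A$ form a matrix of squared operator norm at most $4\lceil s/(2k)\rceil$. Write $F_a=(P_{a_1}\otimes\dots\otimes P_{a_D})F$. Applying the one-dimensional inequality in each coordinate gives
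$$\sum_{a\in\{0,1,2,3\}^D}\Big(\sum_jw_{a_j}\Big)\|F_a\|^2\le3E\sum_{j\text{ interior}}\{\partial_jF(\zeta)\}^2\le12E\Big\lceil\frac{s(\zeta)}{2k}\Big\rceil\le18.$$

Retain the terms with $\sum_jw_{a_j}\le k/200$. The squared norm of the remainder is at most $3600/k$. A retained index has no threes, at most $D/200$ ones, and at most $k$ twos. The retained terms thus lie in a fixed space of dimension at most
$$(200e)^{D/200}(Dk+1)^k\le e^{D/20}.$$
The rounding error satisfies
$$E\{F(\zeta)-F(\zeta^\circ)\}^2\le E\Big[4\Big\lceil\frac{s(\zeta)}{2k}\Big\rceil\frac{s(\zeta)}{16k^2}\Big]\le\frac1k.$$

Take conditional expectations of the functions in the fixed space given $\zeta^\circ$, and use Step 1. This gives a subspace of $\mathbb R^{n_0}$, of dimension at most $e^{D/20}$, within squared distance $Cn_0/k$ of every 1-Lipschitz function on a block. Least squares on these subspaces, together with a mean for the remaining points, shows that
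$$R^*\le CJn_0/k+\sigma^2(Je^{D/20}+1)\le CJn_0/k. \tag{A.8}$$

*Step 4: a prior that is hard for cluster models.* Independently for each block, draw $\xi$ uniformly from $\{-1,1\}^D$ and an independent $\theta$ uniformly from $[0,2\pi]$. At an index $i$ corresponding to $z\in Z$, put
$$\psi_i=\cos(\langle\xi,z\rangle/k+\theta),\qquad f(x_i)=\sqrt k\,\psi_i/6.$$
Put $\psi_i=f(x_i)=0$ at the remaining points.

For $z,z'\in Z$ at distance $u$, we have $\|z-z'\|_1\le2\sqrt k\,u+u^2$, because all but at most $4k$ entries of $z-z'$ are $0$ or $\pm1$. The two values of $f$ therefore differ by at most
$$\tfrac16\min(2u+u^2/\sqrt k,\ 2\sqrt k)\le\tfrac12\min(u,\sqrt k).$$
By (A.7) and the spacing of the blocks, $f\in\mathcal F_1$.

Regard the $\psi_i$ in the blocks as elements of the unit ball of $L^2$ of the prior. In different blocks they are at distance one. In the same block,
$$E(\psi_i-\psi_j)^2=1-\prod_l\cos\{(z_l-z_l')/k\}\ge1-e^{-u^2/(2D)},$$
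which exceeds $1/9$ when $u^2\ge D/4$. For each $z\in Z$,
$$E\|\zeta^\circ-z\|^2\ge(D-2k)(1-1/k)/2\ge0.45D.$$
Hoeffding's inequality gives $P(\|\zeta^\circ-z\|^2<D/4)\le e^{-0.08D}$. Hence an $L^2$-ball of radius $1/6$ contains $\psi_i$ for at most $2n_0e^{-0.08D}$ block indices $i$.

Consider a model $V$ with $K\le Je^{D/14}$ clusters. Within one cluster, the variables $(\Pi_V\psi)_i$ lie in a subspace of $L^2$ of dimension at most $q+1$. The unit ball of this subspace has a $1/12$-net of at most $25^{q+1}$ points. Any $\psi_i$ within $1/12$ of the subspace is within $1/6$ of the net. Summed over all clusters, the number of such block indices is at most
$$Je^{D/14}\,25^{q+1}\,2n_0e^{-0.08D}\le Jn_0/2,$$
since $q=o(D)$. Thus $E\|\psi-\Pi_V\psi\|^2\ge Jn_0/288$. Apply (A.5) to the $J$ blocks, with $\beta=2\sqrt{n_0}$. It shows that $\|f-\Pi_Vf\|^2\ge cJn_0k$, except with probability $4e^{-cJ}$.

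*Step 5: conclusion.* If instead $K>Je^{D/14}$, then (A.4) gives loss at least $\sigma^2K/2\ge Jn_0k$, except with probability $e^{-J/16}$. The candidate list is independent of $(f,\varepsilon)$ and has at most $e^{\sqrt n}$ members. Since $J\ge n^{0.9}$, all its members have loss at least $cJn_0k$ with probability at least $1/2$. Every selection rule therefore has Bayes risk at least $cJn_0k$. By (A.8), its price is at least $ck^2\ge cN$. ∎

### A.5 Proof of Theorem 3(b)

We may assume that $N$ is large in terms of $\alpha$. Put
$$b=\lceil26\sqrt\alpha\rceil,\qquad m=\lfloor N/(8\log N)\rfloor,\qquad\tau^2=m/(25b^4).$$
Then $2m\le p$, $m\ge5b$ and $n_0:=(bm)^m\le n$.

Let $G=\{(j-1/2)/m:1\le j\le m\}^m$. By comparing volumes, the ball of radius $b\tau$ in $\mathbb R^m$ contains a set $H$ of $b^m$ points at mutual distance at least $\tau$. The design consists of the points $(u,v)\in G\times H$, each repeated $\lfloor n/n_0\rfloor$ or $\lceil n/n_0\rceil$ times. Set $\sigma^2=n/\{m(4b)^m\}$.

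*The minimax risk.* For each $v$, expand $f(\cdot,v)$ in the cosine basis of $[0,1]^m$. There are at most $\binom{2m}m\le4^m$ frequency vectors of squared length at most $m$. Since the gradient has norm at most one, the other frequencies contribute at most $1/(\pi^2m)$ to the squared norm. Rounding to $G$ has mean squared error at most $1/(12m)$. Averaging the retained basis functions over the grid cells and applying least squares gives
$$R^*\le Cn/m+\sigma^2(4b)^m\le Cn/m.$$

*Many clusters.* Put $K_0=(5b)^m$. By (A.4), with probability $1-o(1)$, all candidate models with $K>K_0$ have loss at least $\sigma^2K_0/2\ge nm$.

*Few clusters.* Let $K\le K_0$. Dividing $[0,1]^m$ into $\lfloor K^{1/m}\rfloor^m$ equal cubes and ignoring $v$ shows that
$$W_K(X)\le n(mK^{-2/m}+b^2\tau^2)\le2nmK^{-2/m}.$$
By Markov's inequality, at least $n/2$ indices in an $\alpha$-approximate partition have $u$ within $2\sqrt{\alpha m}K^{-1/m}$ of its cluster mean. Call these indices *central*.

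The grid cells around the central points of one cluster lie in a ball of radius $3\sqrt{\alpha m}K^{-1/m}$. Its volume is at most $(13\sqrt\alpha)^m/K$. The number of central indices with a given cluster and a given $v$ is consequently at most
$$\frac{2n}{n_0}\,\frac{m^m(13\sqrt\alpha)^m}K\le\frac{2n\,2^{-m}}K=:M_K.$$

Let $f(u,v)=\tau\xi_v/2$, with independent uniform signs $\xi_v$. This function is 1-Lipschitz on the design. On the central indices of a cluster, its covariance matrix has operator norm at most $\tau^2M_K/4$, and either candidate model has dimension at most $2m+1$. Restriction to the central indices can only reduce the distance to the model. Therefore
$$E\|f-\Pi_Vf\|^2\ge\frac{\tau^2}4\Big\{\frac n2-K(2m+1)M_K\Big\}\ge\frac{\tau^2n}{16}.$$

Apply (A.5) to the $b^m$ blocks indexed by $v$, with $\beta^2=2\tau^2n/b^m$. The squared bias is at least $\tau^2n/64$, except with probability $4\exp(-cb^m)$. A union bound covers all $2K_0$ models.

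With probability at least $1/2$, every candidate thus has loss at least $c_\alpha nm$. The price of any selection rule is at least $c_\alpha m^2$. ∎

### A.6 Proof of Theorem 4

(a) A merge raises the residual sum of squares by
$$\frac{|\mathcal C_k||\mathcal C_l|}{|\mathcal C_k|+|\mathcal C_l|}(\bar y_k-\bar y_l)^2<\sigma^2\log n.$$
The models are nested, so the squared distance between the final fit and the BIC fit is at most $\widehat K\sigma^2\log n$. By Theorem 1, it suffices to show that $\sigma^2E\widehat K\le CR^*$.

Let $\Pi'_K$ project on the span of $f$ and the $K$th model. The residual sum of squares of that model is at least $\sigma^2(\|\varepsilon\|^2-\|\Pi'_K\varepsilon\|^2)$. Compare BIC at $\widehat K$ and $K^*$, and take expectations:
$$\sigma^2\log n\,E\widehat K\le B_{K^*}+\sigma^2K^*\log n+\sigma^2E\|\Pi'_{\widehat K}\varepsilon\|^2.$$
The last expectation is at most
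$$2E\widehat K+\sum_{K\ge1}E(\chi^2_{K+1}-2K)_+\le2E\widehat K+C.$$
By (A.2), $(\log n-2)\sigma^2E\widehat K\le CR^*\log n$. This suffices for $n\ge8$.

(b) Place $n/3$ points at each of $0$, $1$ and $3$. Then $R^*\le3$. Let $f$ take the values $0,1,0$ at these sites. For $3\le K\le K_{\max}$, exact K-means has zero cost, so each cluster lies at one site. The sites $0$ and $3$ each carry a cluster of size between $n/(3K_{\max})$ and $n/3$. For this pair, the left side of (2.3) is $O_P(1)$ in both orders, while the right side diverges.

With probability tending to one, both procedures therefore choose $K\le2$. These partitions put the sites $0$ and $1$ together and have squared bias at least $n/6$. ∎

### A.7 Computation

Let $\delta$ and $\Delta$ be the smallest nonzero and the largest distances in the design. We may assume that $K$ is less than the number of distinct design points, since otherwise zero bias is attainable.

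Condition (A.1) is automatic for $t\le\delta/2$, with $\Phi^t=\Phi$ and $T_i^t=0$. It is also automatic for $t\ge\Delta$, with $\Phi_i^t=\Phi_1$ and $T_i^t=0$. The remaining conditions are linear inequalities in the Gram matrix of the $\Phi_i$, the $\Phi_i^t$ and the columns of the $T_i^t$. Hence the set $\mathcal G$ of Gram matrices of admissible features with $\Phi_1=0$ has a semidefinite representation with matrices of order $O(np\log(2\Delta/\delta))$. It contains $ff^T$ for every $f\in\mathcal F_1$ with $f(x_1)=0$.

Run projected online gradient ascent on $\mathcal G$. In round $s$, compute an $\alpha$-approximate K-means partition $\mathfrak C_s$ for the current Gram matrix, and use the payoff $G\mapsto\operatorname{tr}\{(I-\Pi_{\mathfrak C_s})G\}$. The set $\mathcal G$ has diameter at most $2n\Delta^2$, and the gradients have norm at most $\sqrt n$. After $M$ rounds, the regret bound of Zinkevich (2003) gives
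$$\max_{f\in\mathcal F_1}\frac1M\sum_{s=1}^MW(\mathfrak C_s;f)\le\alpha\sup_{\Phi\text{ admissible}}W_K(\Phi)+\frac{Cn^{3/2}\Delta^2}{\sqrt M}.$$
The supremum is at least $W_K(X/\sqrt p)\ge\delta^2/(2p)$. Take $M=\lceil n^3p^2(\Delta/\delta)^4\rceil$, and use the partition from a uniformly chosen round. By (A.2) and (A.3), Theorem 1 holds for these partitions, with $C\alpha$ in place of $C$.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory*, 267–281.

Bădoiu, M., A. Czumaj, P. Indyk, and C. Sohler (2005). Facility location in sublinear time. *Proceedings of ICALP*, 866–877.

Birgé, L. and P. Massart (2001). Gaussian model selection. *Journal of the European Mathematical Society 3*, 203–268.

Choi, M. Y., et al. (2023). Machine learning identifies clusters of longitudinal autoantibody profiles predictive of systemic lupus erythematosus disease outcomes. *Annals of the Rheumatic Diseases 82*, 927–936.

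Javanmard, A. and L. Zhang (2012). The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462.

Johnson, W. B. and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics 26*, 189–206.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *The Annals of Statistics 46*, 1603–1629.

Kanungo, T., D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry 28*, 89–112.

Katahira, K. (2023). Evaluating the predictive performance of subtyping: A criterion for cluster mean-based prediction. *Statistics in Medicine 42*, 1045–1065.

Kesseböhmer, M. and L. Wiegmann (2023). Approximation order of Kolmogorov, Gel'fand, and linear widths for Sobolev embeddings in euclidian measure spaces. arXiv:2303.01320.

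Kleinberg, J. and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM 49*, 616–639.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems 24*.

Kpotufe, S. and S. Dasgupta (2012). A tree-based regressor that adapts to intrinsic dimension. *Journal of Computer and System Sciences 78*, 1496–1515.

Lasry, J.-M. and P.-L. Lions (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics 55*, 257–266.

Mettu, R. R. and C. G. Plaxton (2003). The online median problem. *SIAM Journal on Computing 32*, 816–832.

Nobel, A. (1996). Histogram regression estimation using data-dependent partitions. *The Annals of Statistics 24*, 1084–1105.

Rao, S. (1999). Small distortion and volume preserving embeddings for planar and Euclidean metrics. *Proceedings of the 15th Symposium on Computational Geometry*, 300–306.

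Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society 44*, 522–536.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics 6*, 461–464.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS 81*, 73–205.

Teng, H.-W., M.-H. Kang, I.-H. Lee, and L.-C. Bai (2024). Bridging accuracy and interpretability: A rescaled cluster-then-predict approach for enhanced credit scoring. *International Review of Financial Analysis 91*, 103005.

Ueki, M. (to appear). Out-of-cluster prediction for model selection in regression with unsupervised clustering. *Statistica Sinica*. doi:10.5705/ss.202025.0466.

Vitale, R. A. (1996). The Wills functional and Gaussian processes. *The Annals of Probability 24*, 2172–2178.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning*, 928–936.
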